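\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Privacy Leakage of a Change Time\\ When the Sensor Model Is Secret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounds on how well an eavesdropper can time a change of occupancy usually assume that the eavesdropper has the sensor model. This paper determines, for long horizons, what is gained by keeping that model secret. A step occurs at one of $N$ equally likely times. It passes through a stable linear building and a secret stable linear filter of order $(\log N)^{o(1)}$, after which white Gaussian noise is added. An operator who knows the filter must recover the change time, with vanishing error probability, within $N^a$ samples, where $0<a<1$. For a single change, we find the smallest fraction of the $\log N$ nats of the change time that leaks to an eavesdropper with the same measurements, for every $a$ and every fixed number $m$ of complex pole pairs. For $a=1/2$ and $m\geq1$ the fraction is $2^{-m}$. When one filter serves a fixed number $J$ of independent changes, $(1+o(1))\log\log N/\log(1+1/J)$ pairs are necessary and sufficient for the leakage to vanish. Finally, for a single change, a filter with only real poles lets the eavesdropper locate the change to within $N^a$ samples, while one complex pair can make its mean squared error asymptotically that of a blind guess.
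\end{abstract}

\section{Introduction}\label{sec:intro}

A building controller has to notice when a resident comes home, and the measurements that tell it so may also be read by an eavesdropper. A standard defense is to add noise, calibrated by differential privacy~\cite{leny} or by Fisher information~\cite{farokhi}. Alisic, Molinari, Par\'e and Sandberg~\cite{alisic1,alisic2} studied this defense when the secret is the time of a step input. They bounded the variance of estimators of that time and related the bound to the poles of the system.

Their adversary has the model. Such an adversary can run any algorithm that the controller runs on the exposed signal, so noise cannot give one of them an advantage over the other. Knowledge of the model can. The simulations in~\cite{alisic1} suggest that model errors strengthen privacy, but the effect is not quantified there. Related work in control protects a model from identification~\cite{bottegal} or hides a system behind a secret change of coordinates~\cite{tabuada}. We ask how much of a change time can be hidden by a secret model of given complexity, while its owner still recovers that time exactly.

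A secret model is a key. Shannon's argument~\cite{shannon} says that it conceals no more than its own entropy. It is also known that an informed receiver needs a signal energy proportional to $\log N$ to find one of $N$ starting times~\cite{chandar}, and that a signal can be concealed by placing it in one of many secret slots~\cite{bash,bloch}. In the other direction, solutions of an unknown low-order difference equation can be detected and estimated almost as well as sparse signals~\cite{juditsky,ostrovskii}. We use all of these ideas, but they do not settle the question. The detection results leave at least constant factors open, and here the constants are the answer. Shannon's bound becomes vacuous once the model has a few lightly damped poles.

The new observation is that a linear model is a weaker key than its entropy suggests. A complex pole pair that rings for $d$ samples holds about $\log d$ nats of secret, but at low energy it does little to resolve times that are much less than $d$ apart. Shannon's argument therefore applies separately at every time scale, with only the faster poles counted as key. This gives a recursion over the poles, which a geometric ladder of resonances attains. For a single change, each additional complex pair eventually halves the optimal leakage. To our knowledge, neither this law nor the resulting $\log\log N$ threshold has appeared before.

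Section~\ref{sec:example} describes the attack and the defense for a single room. Section~\ref{sec:problem} states the problem and its assumptions, and Section~\ref{sec:main} gives the results. Section~\ref{sec:revisit} applies them to the room, and Section~\ref{sec:end} concludes. The proofs are in the Appendix.

\section{Motivating Example}\label{sec:example}

\subsection{Attack Model}
Consider the one-state room used for illustration in~\cite{alisic1},
\begin{equation}\label{eq:room}
x_{t+1}=\varrho x_t+u_t,\qquad 0<\varrho<1 .
\end{equation}
Here $x_t$ is the temperature deviation, and $u_t$ switches from $0$ to $1$ when the resident arrives at time $k^*$. The sensor adds Gaussian noise to its reading and sends the result to the building operator. An adversary records every transmitted sample.

\subsection{A Privacy Leak}
Suppose that the noise is weak enough for the operator to determine $k^*$. If the model is public, the adversary determines $k^*$ too. One might hope that an adversary who does not know $\varrho$, or the time constants of a larger thermal network, would be unable to find the arrival. Theorem~\ref{thm:var} shows that if the operator reliably finds it within $N^a$ samples, this adversary locates it to the same accuracy.

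\subsection{Defender Model}
The defender may pass the reading through a linear filter before the noise is added. The filter is drawn at random and shared with the operator. The adversary knows how it was drawn, but not the outcome. The defender wants to know how many poles the filter needs and where they should be placed.

\section{Problem Formulation}\label{sec:problem}

The building is a fixed, public, single-input single-output system
\[
x_{t+1}=Ax_t+Bu_t,\qquad x_0=0,
\]
with $n_0$ states and output $Cx_t$. We assume that $A$ is Schur stable and that the transfer function is not identically zero. With $z$ denoting the unit \emph{delay}, the transfer function is $G(z)=b(z)/\alpha(z)$, where $\alpha(z)=\det(I-zA)$ and $\deg b\leq n_0$.

A \emph{filter} of order at most $n$ is a function
\[
F(z)=\frac{\beta(z)}{\prod_{i=1}^n(1-\lambda_iz)},\qquad \deg\beta\leq n,\quad |\lambda_i|<1,
\]
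whose numerator and denominator have real coefficients. The $\lambda_i$ are its poles. A \emph{pair} means a conjugate pair of nonreal poles, counted with multiplicity.

Let $f(z)=F(z)G(z)/(1-z)=\sum_{t\geq0}f_tz^t$ be the step response, and put $f_t=0$ for $t<0$. The measurements are
\begin{equation}\label{eq:model}
y_t=f_{t-k^*}+e_t,\qquad t=0,1,2,\dots
\end{equation}
The change time $k^*$ is uniform on $\{0,\dots,N-1\}$, the noise $e_t$ is white and Gaussian, and $F$, $k^*$ and the noise are independent. The gain of $F$ is unrestricted, so we take the noise variance to be $1$.

The same filter may be used on a fixed number $J$ of days, each following \eqref{eq:model} with an independent change time and independent noise. If $Y_i$ is the entire record of day $i$, the \emph{leakage} per change is the mutual information
\[
I_N=\frac1J\,I(k_1^*,\dots,k_J^*;Y_1,\dots,Y_J)\leq\log N .
\]
Logarithms are natural.

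Fix $a\in(0,1)$ and let $D=\lfloor N^a\rfloor$. The operator knows $F$, reads the record of a day sequentially, and at some point stops and announces a time. It succeeds if it announces $k^*$ no later than time $k^*+D$. A \emph{design} specifies, for each large $N$, a distribution of the filter and a rule for the operator. It is \emph{admissible} if
\begin{enumerate}
\item[(i)] the operator's failure probability, averaged over $F$, $k^*$ and the noise, tends to zero as $N\to\infty$, and
\item[(ii)] the order of the filter is bounded by some $n=n_N\leq(\log N)^{o(1)}$.
\end{enumerate}

\begin{prob}\label{prob}
Let $\mathcal I_J(m,a)$ be the infimum of $\limsup_{N\to\infty}I_N/\log N$ over admissible designs whose filters have at most $m$ pairs. What is $\mathcal I_J(m,a)$? How fast must $m$ grow with $N$ for $I_N$ itself to vanish?
\end{prob}

\begin{rem}
The secret dynamics need not be artificial. With $G(z)=z$, the filter may represent the building, and its distribution the adversary's uncertainty about the building. Our lower bounds on leakage hold for every such distribution that satisfies (i) and (ii).
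\end{rem}

\section{Main Results}\label{sec:main}

All results refer to the setting of Section~\ref{sec:problem}. Define
\begin{equation}\label{eq:B}
\mathcal B_J(m,a)=\max_{0\leq j\leq m}\Bigl(1+\frac1J\Bigr)^{-j}\Bigl(1-\frac{(m-j)a}{J}\Bigr).
\end{equation}
For a single change, the first question in Problem~\ref{prob} has an exact answer, which does not depend on the building.

\begin{thm}\label{thm:main}
For every $a\in(0,1)$ and every integer $m\geq0$,
\[
\mathcal I_1(m,a)=\min\{1-a,\ \mathcal B_1(m,a)\}.
\]
\end{thm}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

The term $j=0$ in \eqref{eq:B} corresponds to Shannon's bound, with each pair holding $a\log N$ nats. It is nonpositive when $ma\geq J$. The other terms come from the shorter time scales, and they keep the leakage positive for every fixed $m$.

\begin{cor}\label{cor:half}
If $m\geq1$, then $\mathcal I_1(m,1/2)=2^{-m}$.
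\end{cor}
\begin{proof}
The terms $j=m$ and $j=m-1$ in \eqref{eq:B} equal $2^{-m}\leq1/2$, and the others are nonpositive.
\end{proof}

\subsection{Number of Poles and Repeated Use}

A filter that is used repeatedly protects each change less well. The factor $2$ is then replaced by $1+1/J$.

\begin{prop}\label{prop:reuse}
For all $J\geq1$, $m\geq0$ and $a\in(0,1)$,
\[
\min\{1-a,\ \mathcal B_J(m,a)\}\leq\mathcal I_J(m,a)\leq\mathcal B_J(m,a).
\]
The upper bound is approached by filters of order at most $2m+n_0+1$.
\end{prop}

The two bounds agree when $\mathcal B_J(m,a)\leq1-a$, which holds for all sufficiently large $m$. The second question in Problem~\ref{prob} has a sharp answer for every $J$ and $a$.

\begin{thm}\label{thm:threshold}
Fix $J\geq1$, $a\in(0,1)$ and $\gamma\in(0,1)$, and let
\[
m^*=\frac{\log\log N}{\log(1+1/J)} .
\]
\begin{enumerate}
\item[(a)] Every admissible design with at most $(1-\gamma)m^*$ pairs has $I_N\geq(\log N)^{\gamma-o(1)}$.
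\item[(b)] Some admissible design with $m\leq(1+\gamma)m^*$ pairs and order at most $2m+n_0+1$ has $I_N\to0$. In this design, the relative entropy of the law of $(Y_1,\dots,Y_J)$ given the change times, with respect to pure noise, tends to zero uniformly in the change times.
\end{enumerate}
\end{thm}
\begin{proof}
Both Proposition~\ref{prop:reuse} and Theorem~\ref{thm:threshold} are proved in the Appendix.
\end{proof}

In part (b), the adversary cannot even detect that someone arrived, although the operator finds the exact sample of the arrival from the same data. The horizon that can be protected is doubly exponential in the number of secret states.

\subsection{Estimation Error}

Privacy is measured in~\cite{alisic1} by the second moment of the estimation error. An adversary who ignores the data has mean squared error $(N^2-1)/12$. On this scale, the decisive step is from no pairs to one pair.

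\begin{thm}\label{thm:var}
Let $J=1$ and $a\in(0,1)$.
\begin{enumerate}
\item[(a)] For every admissible design whose filters have only real poles, there is an estimator $\psi(Y)$ with
\[
\mathbb P(|\psi(Y)-k^*|\leq D)\to1,\qquad \mathbb E(\psi(Y)-k^*)^2=o(N^2).
\]
It uses the order bound $n$, but neither the filter nor its distribution.
\item[(b)] There is an admissible design with one pair and order at most $n_0+3$ such that
\[
\inf_\psi\mathbb E(\psi(Y)-k^*)^2=(1-o(1))\frac{N^2}{12}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\subsection{Sensor Design}

Two constructions give the two terms in Theorem~\ref{thm:main}. Both take
\begin{equation}\label{eq:H}
F(z)=(1-z)\alpha(z)H(z),\qquad\text{so that}\qquad f(z)=b(z)H(z).
\end{equation}

In the first, $H$ turns the arrival into a short public pulse plus $m$ damped tones with secret frequencies. We call half the squared norm of a signal its \emph{energy}. A tone lasting $d$ samples has about $d$ distinguishable frequencies, and it stays hidden on all $J$ days if its energy is below about $(\log d)/J$. Only the pulse leaks. The total energy is $O(\log N)$.

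In the second, a repeated real pole imitates a secret dead time of almost $N^a$ samples. This gives the term $1-a$. It requires a very large gain, and it is needed only when $1-a<\mathcal B_1(m,a)$.

\section{Example Revisited}\label{sec:revisit}

For the room \eqref{eq:room} we have $b(z)=z$ and $F(z)=(1-z)(1-\varrho z)H(z)$. Take $J=1$, $a=1/2$ and $m=2$. Up to an arbitrarily small slack in the constants and exponents, the response in the first construction has three parts:
\begin{itemize}
\item a pulse of energy $\frac14\log N$, which excludes wrong times within $N^{1/4}$ samples of the arrival;
\item a tone of duration $N^{1/4}$ and energy $\frac14\log N$, which together with the pulse excludes wrong times within $N^{1/2}$ samples;
\item a tone of duration $N^{1/2}$ and energy $\frac12\log N$, which together with the other two parts excludes the rest.
\end{itemize}
The adversary learns a quarter of the $\log N$ nats.

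It is tempting to use two tones of duration $N^{1/2}$ and no pulse. Their frequencies would form a key of about $\log N$ nats, enough for Shannon's bound to allow perfect secrecy. The operator, however, could not resolve nearby times. By Corollary~\ref{cor:half}, no admissible design with two pairs improves on the fraction $1/4$, whatever its zeros, gain and real poles. Table~\ref{tab} lists other cases.

\begin{table}[ht]
\centering
\caption{The optimal leakage fraction $\mathcal I_1(m,a)$ from Theorem~\ref{thm:main}.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Deadline & $m=0$ & $m=1$ & $m=2$ & $m=3$ & $m=4$ & $m=5$\\ \hline
$N^{1/4}$ & $3/4$ & $3/4$ & $1/2$ & $1/4$ & $1/8$ & $1/16$\\
$N^{1/2}$ & $1/2$ & $1/2$ & $1/4$ & $1/8$ & $1/16$ & $1/32$\\
$N^{3/4}$ & $1/4$ & $1/4$ & $1/4$ & $1/8$ & $1/16$ & $1/32$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:end}

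A secret linear model can hide a change time from an adversary who receives the same measurements as the operator. For filters of order $(\log N)^{o(1)}$ and deadlines $N^a$, we found the optimal leakage fraction for a single change. We also found, to first order, the number of complex pole pairs needed for vanishing leakage over a fixed number of changes.

The results are asymptotic, and we make no numerical claim for realistic horizons. They assume that all noise enters after the filter, so weather and other process noise are not covered. The value of $\mathcal I_J(m,a)$ remains open when $J>1$ and $\mathcal B_J(m,a)>1-a$. Deadlines shorter than every power of $N$ are another natural next case.

\appendix
\section{Appendix: Proofs of the Main Results}

Throughout, $N$ is large and
\[
L=\log N,\qquad \nu=n+n_0+1,\qquad R=100^\nu\lceil L\rceil^2 .
\]
The symbol $\xi$ denotes a nonnegative quantity that is at most $L^{o(1)}$, uniformly over the filters, and it may change from line to line. Thus $\nu\leq\xi$ and $\nu\log R\leq\xi$. We write $\|g\|_{\mathcal T}$ for the Euclidean norm of a sequence on the time set $\mathcal T$, and $\|g\|$ for its full $\ell_2$-norm.

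\subsection{Sums of Exponentials}

Let $(Sg)_t=g_{t+1}$. Let $\Lambda$ be a multiset of at most $\nu$ points of the closed unit disc that is closed under conjugation. Denote by $V(\Lambda)$ the space of real sequences $(g_t)_{t\geq0}$ with $\prod_{\lambda\in\Lambda}(S-\lambda)g=0$. Equivalently, $g(z)\prod_{\lambda\in\Lambda}(1-\lambda z)$ is a polynomial of degree less than $|\Lambda|$. The space is invariant under $S$ and has dimension $|\Lambda|$.

The step response $f$ lies in $V(\Lambda)$ when $\Lambda$ consists of the poles of $F$, the eigenvalues of $A$, and $1$. The \emph{lifetime} of $\lambda$ is $d(\lambda)=1/(1-|\lambda|)\in[1,\infty]$.

The first lemma says that fast modes die early and that slow modes carry little energy early. Its two parts are crude versions of inequalities of the types in~\cite{ptak} and~\cite{turan}.

\begin{lem}\label{lem:modes}
Let $g\in V(\Lambda)$ and let $d\geq1$ be an integer.
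\begin{enumerate}
\item[(a)] If all lifetimes in $\Lambda$ are at most $d$, then $\|g\|_{[Rd,\infty)}\leq\|g\|/R$.
\item[(b)] If all lifetimes in $\Lambda$ exceed $R^4d$, then $\|g\|_{[0,2Rd)}\leq\|g\|_{[0,R^4d)}/R$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Put $h=\lceil d\log(e\nu R)\rceil$. On the complexification of $V(\Lambda)$, the operator $K=S^h$ is an $\ell_2$-contraction with spectral radius at most $\eta=1/(e\nu R)$. Its Schur form gives $K=K_0+K_1$ with $\|K_0\|\leq\eta$, $K_1^\nu=0$ and $\|K_1\|\leq1+\eta$. Hence
\[
\|K^\nu\|=\Bigl\|\sum_{j=0}^{\nu-1}K^jK_0K_1^{\nu-1-j}\Bigr\|\leq\nu\eta(1+\eta)^{\nu}\leq\frac1R .
\]
The claim follows because $\nu h\leq Rd$.

(b) Put $w=R^4d$, and let $h$ be an integer with $1\leq h\leq w/(2\nu)$. The operator $\prod_\lambda(1-\lambda^{-h}S^h)$ annihilates $g$, and $|\lambda|^{-h}\leq(1-h/w)^{-1}\leq2$. Therefore
\[
g_t^2\leq9^\nu\sum_{j=1}^\nu g_{t+jh}^2 .
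\]
There are at least $w/(4\nu)$ values of $h$. For $t<w/2$, summing over them gives $g_t^2\leq4\nu^29^\nu\|g\|^2_{[0,w)}/w$. Now sum over $t<2Rd$ and use $8\nu^29^\nu\leq R$.
\end{proof}

The next lemma measures the secret held by each pole. To \emph{describe} an object with $x$ nats means to assign it a word $\tau$ of length $|\tau|\leq x$, from a fixed countable set of words with $\sum_\tau e^{-|\tau|}\leq1$. Define
\[
\ell(\lambda)=\bigl\lceil\log\min\{d(\lambda),D\}\bigr\rceil,\qquad
\operatorname{cost}(\Lambda)=\sum_{\lambda\in\Lambda,\ \operatorname{Im}\lambda>0}\ell(\lambda).
\]
Real poles cost nothing, and the eigenvalues of $A$ cost $O(1)$ in total. Obtain $\lambda'$ from $\lambda$ by rounding its real and imaginary parts toward zero to multiples of $R^{-2}e^{-\ell(\lambda)}$. The resulting multiset $\Lambda'$ is again closed under conjugation.

\begin{lem}\label{lem:round}
\begin{enumerate}
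\item[(a)] For each $g\in V(\Lambda)$ there is $g'\in V(\Lambda')$ with $\|g-g'\|_{[0,w)}\leq\|g\|_{[0,w)}/R$ for all $w\leq3D$.
\item[(b)] The multiset $\Lambda'$ can be described with $\operatorname{cost}(\Lambda)+\xi$ nats.
\item[(c)] Every $g\in V(\Lambda)$ with $\|g\|_{[0,3D)}\leq5L$ can be described with $\operatorname{cost}(\Lambda)+\xi$ nats, in such a way that two sequences with the same word differ by $O(L/R)$ in $\|\cdot\|_{[0,3D)}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Set
\[
g'(z)=g(z)\prod_{\lambda\in\Lambda}\frac{1-\lambda z}{1-\lambda'z}
=g(z)\prod_{\lambda\in\Lambda}\Bigl(1+\frac{(\lambda'-\lambda)z}{1-\lambda'z}\Bigr).
\]
Each factor is a causal convolution. Since $|\lambda'|\leq|\lambda|$, it differs from the identity on $[0,w)$ by at most $|\lambda'-\lambda|\min\{d(\lambda),3D\}\leq6R^{-2}$ in operator norm. Finally, $(1+6R^{-2})^\nu-1\leq1/R$.

(b) First record the numbers of real poles and of pairs, and the integer $\ell$ of each. This takes $\xi$ nats. Given $\ell=\ell(\lambda)$, we have $1-e^{1-\ell}\leq|\lambda|\leq1$. So $\lambda'$ has $O(R^2)$ possible values if $\lambda$ is real, and $O(R^4e^\ell)$ otherwise. Only one member of each pair has to be recorded.

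(c) Describe $\Lambda'$. Then record a point nearest to $g'$ in a fixed $(1/R)$-net of the ball of radius $6L$ in $V(\Lambda')$, restricted to $[0,3D)$. The net needs at most $(18LR)^\nu\leq e^\xi$ points.
\end{proof}

\subsection{The Lower Bound on Leakage}

\begin{lem}\label{lem:converse}
For an admissible design with at most $m\leq L^{o(1)}$ pairs, there is a sequence $\theta=\theta_N\to1$ such that $I_N\geq\theta\min\{\theta(1-a)L,\ \Delta\}-\xi$, where
\[
\Delta=L\max_{0\leq j\leq m}\Bigl(1+\frac1{J\theta}\Bigr)^{-j}\Bigl(\theta-\frac{(m-j)a}{J}\Bigr).
\]
\end{lem}

\begin{proof}
Let $\varepsilon\to0$ be the operator's failure probability. Call a filter \emph{good} if the failure probability given that filter is at most $\sqrt\varepsilon$. The filter is good with probability at least $1-\sqrt\varepsilon$. Call it \emph{loud} if $\|f\|_{[0,3D)}>4L$, and \emph{quiet} otherwise. We take $\theta\leq1$ tending to $1$ slowly enough to absorb the $o(1)$ terms below, all of which are uniform over the filters.

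We will assign a word $T=T(F)$, called a label, to each filter. For each label $\tau$ we find a number $i(\tau)$ with $I(k^*;Y\mid T=\tau)\geq i(\tau)$ for a single day. The change times are independent of each other and of $T$. So, conditionally on $T$, the information about all $J$ days is at least the sum of the single-day informations. Revealing $T$ increases the information by at most the entropy of $T$, which is at most $\mathbb E|T|$. Hence
\begin{equation}\label{eq:value}
I_N\geq\mathbb E\bigl[i(T)-|T|/J\bigr].
\end{equation}
Call $i(\tau)-|\tau|/J$ the \emph{value} of $\tau$. There are four kinds of labels, and recording the kind takes $\log4$ nats.

\emph{The empty label.} This is available to every filter, and has $i(\tau)=0$.

\emph{The loud label.} This is available to every loud filter. By Lemma~\ref{lem:round}(b), there are at most $\exp(L^{1+o(1)})$ spaces $V(\Lambda')$. For each $t<N$, project $(y_t,\dots,y_{t+3D-1})$ onto each of these spaces, restricted to $[0,3D)$. Raise an alarm at $t$ if some projection has norm greater than $L$.

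A projection of pure noise has norm greater than $L$ with probability at most $2^{\nu/2}e^{-L^2/4}$. By the union bound, with probability $1-o(1)$ this happens for no window and no space. In that event there is no alarm at any $t\leq k^*-3D$. By Lemma~\ref{lem:round}(a), there is one at $t=k^*$. The first alarm thus confines $k^*$ to $3D$ values. By Fano's inequality, the value of the label is at least $\theta(1-a)L$.

\emph{A global label.} For a good quiet filter, use the word of $f$ from Lemma~\ref{lem:round}(c). For each such label, fix one good quiet filter $F^\circ$ to which it is available. The adversary runs the operator's rule for $F^\circ$.

Success depends only on the samples up to $k^*+D$, and on these the means under $F$ and $F^\circ$ differ by $O(L/R)=o(1)$ in norm. The total variation distance between Gaussian laws with identity covariance is at most the distance between their means. The adversary therefore fails with probability $o(1)$, and Fano's inequality gives $i(\tau)=\theta L$.

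\emph{A gap label.} Consider a good quiet filter. Suppose that $d$ is a power of $R$, that $R^4d\leq D$, and that no element of $\Lambda$ has a lifetime in $(d,R^4d]$. By partial fractions, $f=f^{\rm f}+f^{\rm s}$, where the fast part has lifetimes at most $d$ and the slow part has lifetimes above $R^4d$. Put $v=Rd$, $x=\|f^{\rm f}\|$ and $x'=\|f^{\rm s}\|_{[0,3D)}$. The triangle inequality and Lemma~\ref{lem:modes} give
\[
x\leq4L+(x+x')/R,\qquad x'\leq4L+x .
\]
Thus $x\leq5L$ and $x'\leq9L$, and
\begin{equation}\label{eq:split}
\|f^{\rm f}\|_{[v,\infty)}+\|f^{\rm s}\|_{[0,2v)}\leq14L/R .
\end{equation}
The label records $d$, which takes $\xi$ nats, and the word of $f^{\rm f}$ from Lemma~\ref{lem:round}(c). It does not record the slow poles. Again fix a good quiet filter $F^\circ$ to which the label is available, and let $g=g^{\rm f}+g^{\rm s}$ be its step response.

Write $k^*=k_0+s$, where $k_0$ is a multiple of $v$ and $0\leq s<v$. As $s$ varies, the restrictions of $S^{2v-s}g^{\rm s}$ to $[0,D]$ lie in the ball of radius $9L$ in one space of dimension at most $\nu$. This space depends only on the label. Fix a $(1/R)$-net of the ball with at most $e^\xi$ points, and let $\iota=\iota(s)$ be a nearest net point.

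Given $k_0$ and $\iota$, the adversary builds a synthetic record. It keeps $y_t$ for $t<k_0+2v$, and for the next $D+1$ samples it uses $\iota$ plus fresh noise. On the first part, the mean of this record differs from $(g_{t-k^*})_t$ in norm by at most
\[
\|f^{\rm f}-g^{\rm f}\|_{[0,2v)}+\|f^{\rm s}\|_{[0,2v)}+\|g^{\rm s}\|_{[0,2v)} .
\]
On the second part it differs by at most $\|g^{\rm f}\|_{[v,\infty)}+1/R$. By \eqref{eq:split} and Lemma~\ref{lem:round}(c), the total is $O(L/R)$. The record extends beyond $k^*+D$, so the rule for $F^\circ$ recovers $k^*$ from it with probability $1-o(1)$.

Write $\mathsf H$ for entropy, and condition on the label throughout. Given $k_0$, there are at most $v$ values of $k^*$, so Fano's inequality gives $\mathsf H(k^*\mid Y,k_0,\iota)\leq\log2+o(1)\log v$. Also $\mathsf H(k^*\mid k_0)\geq(1-v/N)\log v$ and $\mathsf H(\iota)\leq\xi$. Since $k_0$ is a function of $k^*$,
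\[
I(k^*;Y)\geq I(k^*;Y\mid k_0)\geq\mathsf H(k^*\mid k_0)-\mathsf H(k^*\mid Y,k_0,\iota)-\mathsf H(\iota).
\]
We may therefore take $i(\tau)=\theta\log d-\xi$.

\emph{Choice of the label.} Give each filter an available label of largest value. Consider a good quiet filter. Let $\ell_1\leq\dots\leq\ell_m\leq aL+1$ be the numbers $\ell(\lambda)$ of its pairs, padded with zeros.

Fix $j$, and consider the intervals $(R^{4i},R^{4i+4}]$ with $i\geq0$ and $R^{4i+4}\leq e^{\ell_j-1}$. They lie below $D$. If there are more than $\nu$ of them, one of the top $\nu+1$ contains no lifetime. It provides a gap label with $\log d\geq\ell_j-\xi$, for which the pairs $j,\dots,m$ are slow. Otherwise $\ell_j\leq\xi$, and we use the empty label. In both cases there is a label of value at least
\[
\theta\ell_j-\frac1J\sum_{i<j}\ell_i-\xi .
\]
The global label has value at least $\theta L-J^{-1}\sum_{i\leq m}\ell_i-\xi$.

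Let $w_0$ be the largest available value plus $\xi$, and put $w_j=w_0+J^{-1}\sum_{i\leq j}\ell_i$. We have shown that $\theta\ell_j\leq w_{j-1}$ for all $j$, and that $\theta L\leq w_m$. The first inequality gives $w_j\leq(1+1/(J\theta))w_{j-1}$. Hence, for each $j$,
\[
\theta L\leq w_m\leq\Bigl(1+\frac1{J\theta}\Bigr)^jw_0+\frac{(m-j)(aL+1)}{J}.
\]
So every good quiet filter has a label of value at least $\Delta-\xi$. Loud filters have one of value at least $\theta(1-a)L$, and all filters have one of value at least $-\log4$. Since $\Delta>0$, the lemma follows from \eqref{eq:value}.
\end{proof}

\subsection{Hiding a Sum of Signals}

The next lemma adapts the fractional-moment method of channel resolvability~\cite{hayashi} to a sum of nearly orthogonal signals.

\begin{lem}\label{lem:hide}
Let $\mu_{j,i}\in\ell_2$, for $1\leq j\leq q$ and $1\leq i\leq M_j$, satisfy $\|\mu_{j,i}\|^2=2U_j$. Suppose that the inner product of any two with different indices has modulus at most $\delta$. Choose indices $i_j$ independently and uniformly. Let $Q$ be the law of standard white noise $e$, and let $P$ be the law of $\sum_j\mu_{j,i_j}+e$. Then, for $0<\rho\leq1$,
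\[
\KL(P\|Q)\leq O(q^2\delta)+\frac1\rho\sum_{j=1}^q\log\Bigl(1+\exp\bigl(\rho[(1+\rho)U_j-\log M_j]\bigr)\Bigr).
\]
\end{lem}

\begin{proof}
Condition on the indices, and let $\mu$ be the chosen sum. The likelihood ratio $\Gamma=dP/dQ$ at $\mu+e$ is the average of $\exp(\langle\mu',\mu+e\rangle-\|\mu'\|^2/2)$ over all choices $\mu'$. Let $\Gamma_{\mathcal A}$ be the contribution of the choices that agree with the true one exactly on $\mathcal A\subseteq\{1,\dots,q\}$. For these choices write $\mu'=\mu_{\mathcal A}+\mu''$, where $\mu_{\mathcal A}$ is the common part. Put $M_{\mathcal A}=\prod_{j\in\mathcal A}M_j$ and $U_{\mathcal A}=\sum_{j\in\mathcal A}U_j$. Then
\[
\Gamma_{\mathcal A}=\frac{\exp\langle\mu_{\mathcal A},e\rangle}{M_{\mathcal A}}\,\Gamma',\qquad
\Gamma'=\frac1{M_{\mathcal A^c}}\sum_{\mu''}\exp\bigl(\langle\mu',\mu\rangle-\tfrac12\|\mu'\|^2+\langle\mu'',e\rangle\bigr),
\]
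and the sum has at most $M_{\mathcal A^c}$ terms.

Tilting the law of $e$ by $\exp(\rho\langle\mu_{\mathcal A},e\rangle)$ produces the factor $\exp(\rho^2\|\mu_{\mathcal A}\|^2/2)$ and moves the mean of $e$ to $\rho\mu_{\mathcal A}$. Under the tilted law, each exponential in $\Gamma'$ has mean
\[
\exp\bigl(\langle\mu',\mu\rangle-\tfrac12\|\mu'\|^2+\tfrac12\|\mu''\|^2+\rho\langle\mu'',\mu_{\mathcal A}\rangle\bigr)=\exp\bigl(U_{\mathcal A}+O(q^2\delta)\bigr).
\]
Jensen's inequality under that law gives
\[
\mathbb E\,\Gamma_{\mathcal A}^\rho\leq\exp\bigl(\rho[(1+\rho)U_{\mathcal A}-\log M_{\mathcal A}+O(q^2\delta)]\bigr).
\]
Finally, $\mathbb E\log\Gamma\leq\rho^{-1}\log\mathbb E\Gamma^\rho\leq\rho^{-1}\log\sum_{\mathcal A}\mathbb E\Gamma_{\mathcal A}^\rho$, and the sum over $\mathcal A$ factors.
\end{proof}

\subsection{The Tone Designs}\label{app:tones}

Fix $\gamma>0$ and then a sufficiently small $\rho>0$. Constants may depend on these, on $a$ and $J$, on the building, and on $m$ when $m$ is fixed.

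\emph{Durations and energies.} Put $\ell_{\min}=(8/\rho)\log L$ and $\ell_{\max}=\log(D/L)$. Starting from a pulse energy $X_0=E_0\geq0$, define
\[
\ell_{j+1}=\max\bigl\{\ell_{\min},\ \min\{\ell_{\max},(1-3\rho)X_j\}\bigr\},\quad
E_{j+1}=\frac{(1-3\rho)\ell_{j+1}}{J},\quad X_{j+1}=X_j+E_{j+1}.
\]
The $\ell_j$ are nondecreasing. Tone $j$ has lifetime $e^{\ell_j}$ and energy $E_j$. We use $q$ such tones, where
\begin{equation}\label{eq:top}
(1-3\rho)X_q\geq L .
\end{equation}
There are two versions.

In the \emph{design with a pulse}, $q=m$ is fixed and $E_0=(\mathcal B_J(m,a)+\gamma)L$. Let $N\to\infty$ and then $\rho\to0$. The ratios $X_j/L$ tend to numbers $x_j$ with $x_{j+1}=x_j+\min\{a,x_j\}/J$. This sequence grows geometrically until it reaches $a$, and linearly afterwards. So for some $j$,
\[
x_m=(1+1/J)^jx_0+(m-j)a/J\geq1+\gamma,
\]
by \eqref{eq:B}. Hence \eqref{eq:top} holds for small $\rho$ and large $N$.

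In the \emph{design without a pulse}, $E_0=0$ and $q$ is the first index satisfying \eqref{eq:top}. Except for $O(1)$ initial and final steps, $X_j$ grows by the factor $1+(1-3\rho)^2/J$. We add $r=\lceil8+64/\rho\rceil$ \emph{auxiliary} tones, each of lifetime $e^{\ell_{\max}}$ and energy $E=(1-3\rho)\ell_{\max}/J$. For small $\rho$ and large $N$,
\begin{equation}\label{eq:count}
q+r\leq\frac{\log L}{\log(1+(1-3\rho)^2/J)}+O(1)\leq(1+\gamma)m^* .
\end{equation}

In both designs there are $O(\log L)$ components, and their energies sum to $O(L)$.

\emph{Frequencies.} Fix $\omega_0\in(0,1]$ such that $b(e^{-\mathrm i\omega})\neq0$ for $0<\omega\leq\omega_0$. Give tones $1,\dots,q$ bands of length $1/L$ in $[\omega_0/2,\omega_0]$, at mutual distance at least $1/L$. Give auxiliary tone $i$, for $1\leq i\leq r$, the band $[L^{-i/8}/2,L^{-i/8}]$.

Each tone draws its frequency independently and uniformly from a grid in its band. For lifetime $e^\ell$ the grid has spacing $L^4e^{-\ell}$, and hence at least $e^{(1-\rho)\ell}$ points. These frequencies are the secret.

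\emph{Realization.} For lifetime $d$ and frequency $\omega$, let $\lambda=(1-1/d)e^{\mathrm i\omega}$ and $h_t=\operatorname{Re}(\lambda^t/b(1/\lambda))$ for $t\geq0$. This is the impulse response of a second-order section, and $(b*h)_t=\operatorname{Re}\lambda^t$ for $t\geq n_0$. The tone is $\varphi=b*h/\|b*h\|$, and the pulse is $\varphi_0=b/\|b\|$. By \eqref{eq:H}, the response
\[
f=\sum_j\sqrt{2E_j}\,\varphi_j,
\]
where the sum includes any auxiliary tones, comes from a filter with one pair per tone. Its order is at most twice the number of tones plus $n_0+1$.

For tones $1,\dots,q$ we have $d\geq L^8$, and both $\omega$ and $|b(1/\lambda)|$ are bounded away from zero. For auxiliary tones we have $d=D/L$, and both $\omega$ and $|b(1/\lambda)|$ are at least $L^{-O(1)}$. Since $\sum_t(\operatorname{Re}\lambda^t)^2=d/4+O(1/\omega)$, every tone differs from $(2d^{-1/2}\operatorname{Re}\lambda^t)_{t\geq0}$ by $O(L^{-4})$ in norm.

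By summing geometric series, two such damped cosines with different frequencies have inner product $O(1/(|\omega-\omega'|\sqrt{dd'}))$ at any relative shift. The same computation gives their autocorrelations. We obtain three facts.
\begin{enumerate}
\item[(T1)] Two tones with different grid frequencies, or a tone and the pulse, have inner product $O(L^{-4})$ at every relative shift.
\item[(T2)] The autocorrelation of a tone at lag $\tau\geq0$ is $(1-1/d)^\tau\cos\omega\tau+O(L^{-4})$.
\item[(T3)] The part of a tone after time $D\geq Ld$ has norm $O(e^{-L})$.
\end{enumerate}

\emph{Leakage.} Condition on the $J$ change times and stack the $J$ records. Apply Lemma~\ref{lem:hide} with $U_j=JE_j$, and with $\delta=O(L^{-3})$ by (T1). For a tone of lifetime $e^\ell$,
\[
(1+\rho)U_j-\log M_j\leq(1+\rho)(1-3\rho)\ell-(1-\rho)\ell\leq-\rho\ell .
\]
Each tone thus contributes at most $L^{-8\rho}/\rho$, and all tones together contribute $o(1)$. The pulse, if present, is a component with a single choice and contributes at most $(1+\rho)JE_0+O(1)$.

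Mutual information is at most the mean conditional relative entropy with respect to any fixed law. Therefore
\begin{equation}\label{eq:leak}
I_N\leq(1+\rho)E_0+O(1)
\end{equation}
in the design with a pulse. Without a pulse, the relative entropy with respect to pure noise is $o(1)$ uniformly in the change times, and $I_N\to0$.

\emph{The operator's rule.} For a candidate $t$ and $0\leq j\leq q$, put
\[
Z_j(t)=\sum_{s=0}^{D}y_{t+s}\sum_{i=0}^j\sqrt{2E_i}\,\varphi_{i,s}.
\]
Accept $t$ if $Z_j(t)\geq2(1-\rho)X_j$ for every $j$ with $X_j>0$, and if
\[
\sum_{s=0}^Dy_{t+s}\varphi_s\geq\sqrt{2E}-L^{1/8}
\]
for every auxiliary tone $\varphi$. The operator announces the first accepted $t$ at time $t+D$. It suffices to show that, with probability $1-o(1)$, it accepts $k^*$ and rejects $k^*-\tau$ for all $1\leq\tau\leq k^*$.

By (T1) and (T3), $Z_j(t)$ is Gaussian with variance $2X_j+o(1)$. At $t=k^*$ its mean is $2X_j+o(1)$, so test $j$ fails with probability at most $\exp(-\rho^2X_j/2)\leq L^{-c}$ for some $c>0$. The auxiliary statistics have variance at most $1$, and mean $\sqrt{2E}+o(1)$ at $k^*$. Hence $k^*$ is accepted with probability $1-o(1)$.

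Put $\tau_0=n_0$ and $\tau_j=Le^{\ell_j}$ for $j\geq1$. If $\tau>\tau_j$, then $Z_j(k^*-\tau)$ has mean $o(1)$ by (T1)--(T3). It passes test $j$ with probability at most $\exp(-(1-2\rho)X_j)$. By \eqref{eq:top}, the lags above $\tau_q$ therefore contribute $o(1)$ in total. If $\ell_{j+1}\leq(1-3\rho)X_j$, the lags in $(\tau_j,\tau_{j+1}]$ contribute at most
\[
L\exp\bigl(\ell_{j+1}-(1-2\rho)X_j\bigr)\leq L\exp(-\rho X_j)\leq L^{-7}.
\]

With a pulse, this condition holds for all $j$, and only the lags $1,\dots,n_0$ remain. At these lags the autocorrelation of $\varphi_0$ is at most $1-c_0$, where $c_0>0$ depends only on $b$. For $\rho<c_0/2$, test $0$ rejects them all with probability $1-o(1)$.

Without a pulse, the condition holds whenever $\ell_{j+1}>\ell_{\min}$, so only the lags $\tau\leq L^{1+8/\rho}$ remain. For such a lag, choose $i\leq r$ with $L^{(i-1)/8}\leq\tau\leq L^{i/8}$. The frequency of auxiliary tone $i$ satisfies $\omega\tau\in[L^{-1/8}/2,1]$. By (T1)--(T3), the mean of its statistic is at most $\sqrt{2E}-cL^{1/4}$. The candidate passes with probability at most $\exp(-c'L^{1/2})$, and a union bound over these lags gives $o(1)$.

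Both designs are therefore admissible.

\subsection{The Dead-Time Design}\label{app:dead}

Let $J=1$ and $0<\gamma<a$. Put $W=\lfloor DN^{-\gamma}\rfloor$, fix an integer $p\geq(n_0+4)/\gamma$, and define
\[
h_t=N^{-2}(t/W)^p(1-1/D)^t,\qquad t\in\mathbb Z .
\]
Draw a secret $s$ uniformly from $\{0,\dots,W-1\}$, and let $H$ in \eqref{eq:H} have the impulse response $(h_{t-s})_{t\geq0}$. The filter has only real poles, and its order is at most $p+n_0+1$.

Let $g=b*(h\mathbf 1_{t\geq0})$. Since $|h_t|\leq2N^{-2}$ for $-W<t<0$, the mean of $Y$ differs from $(g_{t-k^*-s})_t$ by $o(1)$ in norm. The latter sequence depends only on $k^*+s$. Hence $I(k^*;Y\mid k^*+s)=o(1)$, and
\begin{equation}\label{eq:dead}
I_N\leq I(k^*;k^*+s)+o(1)\leq\log\frac{N+W}{W}+o(1)=(1-a+\gamma)L+O(1).
\end{equation}

To check admissibility, write $b(z)=(1-z)^\kappa\tilde b(z)$ with $\tilde b(1)\neq0$, and let $\vartheta(x)=x^pe^{-x}$. Taylor's theorem gives, uniformly for $D/4\leq t\leq D/2$,
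\[
g_t=N^{-2}(D/W)^pD^{-\kappa}\bigl(\tilde b(1)\vartheta^{(\kappa)}(t/D)+o(1)\bigr).
\]
The function $\vartheta^{(\kappa)}$ does not vanish identically on $[1/4,1/2]$, and $f_{t+s}=g_t$ for $t\geq n_0$. So $\max_{t\leq D}|f_t|\geq cN^2$ for some $c>0$. By telescoping, for every $\tau\geq1$,
\[
\max_{0\leq t\leq D}|f_t-f_{t-\tau}|\geq\frac{cN^2}{D+1}>2L .
\]
The operator announces the first $t$ with $\max_{0\leq i\leq D}|y_{t+i}-f_i|\leq L$. It succeeds whenever $|e_t|\leq L$ for all $t\leq N+D$, an event of probability $1-o(1)$.

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:reuse}]
For fixed $m$, the quantity $\Delta/L$ in Lemma~\ref{lem:converse} tends to $\mathcal B_J(m,a)$. This gives the lower bounds. Letting $\gamma$ and $\rho$ tend to zero in \eqref{eq:leak} gives $\mathcal I_J(m,a)\leq\mathcal B_J(m,a)$. Letting $\gamma\to0$ in \eqref{eq:dead} gives $\mathcal I_1(m,a)\leq1-a$.
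\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For (a), the term $j=m$ in Lemma~\ref{lem:converse} gives
\[
\Delta\geq\theta L\bigl(1+1/J+o(1)\bigr)^{-(1-\gamma)m^*}=L^{\gamma-o(1)},
\]
which dominates $\xi$. For (b), use the design without a pulse in Section~\ref{app:tones}, together with \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
(a) Take a filter that is good in the sense of the proof of Lemma~\ref{lem:converse}, and let $x=\|f\|_{[0,D]}$. Setting $f_t=0$ for $t>D$ does not change the operator's success probability. For the truncated response, the log-likelihood ratio of the true change time against pure noise is Gaussian with mean $x^2/2$ and variance $x^2$.

The events of success for different change times are disjoint, so their probabilities under pure noise sum to at most $1$. In particular $x>0$. Split each event according to whether the log-likelihood ratio exceeds $L'=L-\sqrt L$. With $\Phi$ the normal distribution function, the average success probability is at most
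\[
\exp(-\sqrt L)+\Phi(x/2-L'/x).
\]
Thus $x/2-L'/x\to\infty$ uniformly over good filters. When this quantity is positive, it is at most $x-\sqrt{2L'}$. Hence $x-\sqrt{2L}\to\infty$.

The filter has only real poles, so $\operatorname{cost}(\Lambda)=O(1)$, and Lemma~\ref{lem:round}(b) leaves at most $e^\xi$ spaces $V(\Lambda')$. Let $\psi$ be the first $t<N$ for which the projection of $(y_t,\dots,y_{t+D})$ onto one of them has norm above $\sqrt{2L}+1$. If there is no such $t$, let $\psi=0$.

The Chernoff bound $\mathbb P(\chi^2_\nu>w)\leq(ew/\nu)^{\nu/2}e^{-w/2}$, valid for $w\geq\nu$, shows that the windows containing only noise raise an alarm with total probability at most $N\exp(\xi-L-\sqrt{2L})=o(1)$. At $t=k^*$, Lemma~\ref{lem:round}(a) shows that one projection has norm at least $(1-1/R)x$ plus a standard normal variable. So $\psi\in[k^*-D,k^*]$ with probability $1-o(1)$. Its mean squared error is at most $D^2+o(N^2)=o(N^2)$.

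(b) Use the design with a pulse and $m=1$. Since $\mathcal B_1(1,a)=\max\{1-a,1/2\}<1$, we can choose $\gamma$ and $\rho$ so that $(1+\rho)E_0\leq(1-c)L$ for some $c>0$. Let $Q_k$ be the law of noise plus the pulse alone, started at $k$. Lemma~\ref{lem:hide}, applied to the tone, and Pinsker's inequality show that the law of $Y$ given $k^*=k$ is within $o(1)$ of $Q_k$ in total variation, uniformly in $k$.

Fix an integer $K$ and divide the possible times into $K$ intervals of nearly equal length. Within an interval, the times in one residue class modulo $n_0+1$ give orthogonal pulses, and their number is of order $N$. By Lemma~\ref{lem:hide} with a single component, the average of $Q_k$ over such a class is within $o(1)$ of pure noise in total variation.

The joint law of $Y$ and the interval containing $k^*$ is therefore within $o(1)$ of a product law. We may assume that $\psi$ takes values in $[0,N]$. Replacing $k^*$ by the midpoint of its interval changes the mean squared error by $O(N^2/K)$. Under a product law, the mean squared error is at least the variance of that midpoint. Thus, uniformly in $\psi$,
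\[
\mathbb E(\psi(Y)-k^*)^2\geq N^2/12-O(N^2/K)-o(N^2).
\]
Let $N\to\infty$ and then $K\to\infty$. The constant estimator $(N-1)/2$ gives the matching upper bound.
\end{proof}

\end{document}
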